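# Nondegenerate Controlled Diffusions with Partial and Decentralized Noisy Measurements: Sharp Rates for Discrete-Time Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a team loses when its agents see only samples of their noisy measurements and hold their actions between sampling times. The horizon is finite and the hidden diffusion starts from a given point. Its diffusion coefficient is bounded, locally Lipschitz and uniformly elliptic, and the actions enter only the drift and the running cost. If the drift, sensor functions and costs are bounded and Borel, the loss at step $h$ is $O(\sqrt h)$. If they are also $\alpha$-Hölder in the state and the diffusion coefficient is Lipschitz, the loss is $O(h^{1/2+\alpha})$ for $\alpha<1/2$, $O(h\log(1/h))$ for $\alpha=1/2$, and $O(h)$ for $\alpha>1/2$. These bounds hold for any number of agents, who may share measurements with arbitrary fixed delays. None of the orders can be improved, even for one agent.

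## 1. Introduction

This paper finds the worst-case order of the error made when a partially observed or decentralized control problem for a nondegenerate diffusion is replaced by its sampled version.

For fully observed models with Lipschitz data, error bounds for piecewise constant policies go back to Krylov [12]; see also [9]. For partially observed models, Fleming and Pardoux [7] proved existence among wide-sense policies, and Bensoussan and Runggaldier [3] constructed near optimal controls by discretization. Li, Tan and Tang [14] proved convergence of a class of discrete schemes and raised the question of a rate. Without control, Picard [15] obtained first-order approximations of the filter for smooth coefficients.

The closest work is that of Pradhan and Yüksel [16]. For teams with local noisy measurements and bounded continuous data, their Theorems 4.1 and 5.4 state that piecewise constant policies are near optimal and that the sampled values converge. No rate is given. Demirci, Pradhan and Yüksel [5] recently bounded by $C\sqrt h$ the difference between a sampled model and its Euler scheme, for one agent and Lipschitz data. For the passage from continuous-time to sampled policies they invoke the qualitative results of [16]. We quantify that passage.

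Several ingredients of our proof are known:

- measure transformation [7, 17];
- filter recursions driven by exponentials of measurement increments [2, 15];
- randomization of evaluation times and of actions [1, 10];
- removal of common randomness from a team [18].

The main new step is a filter approximation that has the optimal order uniformly over all controls and is affine in the action distribution of each time step. No dynamic programming is needed, and no result of [16] is used.

**Contributions and Main Results.** Let $T$ be the horizon, and set
$$
\varepsilon_\alpha(h)=\begin{cases}h^{1/2+\alpha},&0\le\alpha<1/2,\\ h\log(2T/h),&\alpha=1/2,\\ h,&1/2<\alpha\le1.\end{cases}
$$

(i) For the local measurement model of [16], the loss from sampling is at most $C\sqrt h$ (Theorem 4.1). We keep the assumptions of [16] on the diffusion coefficient. We drop continuity of all the other data and compactness of the action spaces.

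(ii) For bounded $\alpha$-Hölder data and a Lipschitz diffusion coefficient, the loss is at most $C\varepsilon_\alpha(h)$ (Theorem 4.1). For given bounds on the data, the constants in (i) and (ii) do not depend on the number of agents, the action spaces or the sharing delays.

(iii) All these orders are optimal, including the logarithm (Theorem 4.2).

(iv) The same estimate gives an optimal wide-sense policy for data that are only measurable in the state (Theorem 3.1). This requires private measurements, compact action spaces, and a drift and running cost that are continuous in the actions and additive across agents.

### Notation

- $h=T/n$, $t_k=kh$, $I_k=[t_k,t_{k+1})$ and $\varepsilon_\beta=\varepsilon_\beta(h)$.
- For a measure $\nu$, a function $f$ and an operator $A$, we write $\nu(\phi)=\int\phi\,d\nu$, $(\nu f)(\phi)=\nu(f\phi)$ and $(\nu A)(\phi)=\nu(A\phi)$.
- Functions and measures may be vector valued, with Euclidean norms and scalar products.
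- $\Delta_z\phi=\phi(\cdot+z)-\phi$, and likewise for densities of measures.
- $C$ depends only on $T$ and on the quantities $d,K,\alpha$ introduced below. Two times are *comparable* if their ratio lies in $[1/10,10]$.

## 2. Partially Observed Model

Let $\mathbb U$ be a standard Borel space. Consider
$$
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=g(X_t)\,dt+dB_t,\tag{2.1}
$$
with $X_0=x\in\mathbb R^d$ and $Y_0=0$. Here $W$ and $B$ are independent Brownian motions in $\mathbb R^d$ and $\mathbb R^M$. The cost is the expectation of $\int_0^Tc(X_t,U_t)\,dt+\Psi(X_T)$. We use the following assumptions.

**(A1)** $\sigma$ is locally Lipschitz, and $a=\frac12\sigma\sigma^{\mathsf T}$ satisfies $K^{-1}I\le a\le KI$.

**(A2)** $b,g,c,\Psi$ are Borel and bounded by $K$.

**(H$_\alpha$)** For $0<\alpha\le1$: $\sigma$ is $K$-Lipschitz, and $b(\cdot,u),g,c(\cdot,u),\Psi$ are $\alpha$-Hölder with constant $K$ for all $u$. For $\alpha=0$ nothing is required.

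Throughout this section (A1), (A2) and (H$_\alpha$) hold with $0\le\alpha<1$, and $n\ge4$.

### 2.1. Measure transformation

A *control* is a pair $(Y,m)$ on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),Q)$ with expectation $E$. Here $Y$ is an $(\mathcal F_t)$-Brownian motion and $m$ is a progressively measurable $\mathcal P(\mathbb U)$-valued process. Ordinary actions are identified with Dirac masses. Put $b_s(y)=\int b(y,u)\,m_s(du)$, and define $c_s$ likewise.

On a second space, with expectation $E'$, let $dX=\sigma(X)\,dW$ and $X_0=x$. Let $P_t$ be its semigroup, $L=\operatorname{Tr}(a\nabla^2)$ its generator, and $\mu_t=\delta_xP_t$. On the product space define
$$
dZ_s=Z_s\big[(\sigma^{-1}b_s)(X_s)\,dW_s+g(X_s)\,dY_s\big],\qquad Z_0=1,
$$
and set $\rho_t(\phi)=E'[Z_t\phi(X_t)]$. By Girsanov's theorem, the cost of the weak solution of (2.1) is
$$
J(Y,m)=E\Big[\int_0^T\rho_s(c_s)\,ds+\rho_T(\Psi)\Big].
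$$

Let $\ell_s$ be deterministic and bounded. The cost does not change if we replace $Y$ by $Y-\int\ell\,ds$, $g$ by $g-\ell$, and $Q$ by $\exp(\int\ell\,dY-\frac12\int|\ell|^2ds)\,Q$. When $\alpha>0$, we use this freedom to *center* the model. We first arrange that $g(x)=0$, and then use the sensor function
$$
g_s=g-\kappa_s,\qquad \kappa_s=(\mu_s-\mu_{t_k})(g)\quad(s\in I_k).
$$
When $\alpha=0$ we change nothing and put $\kappa_s=0$. For the rest of this section all objects refer to the centered model.

For bounded Borel $\phi$, apply Itô's formula to the product of $Z_s$ and the martingale $P_{t-s}\phi(X_s)$, and take $E'$. This gives the mild Zakai equation
$$
\rho_t=\mu_t+\int_0^t\rho_sb_s\nabla P_{t-s}\,ds+\int_0^t\rho_sg_sP_{t-s}\,dY_s.\tag{2.2}
$$

### 2.2. Weighted norms

Define
$$
\begin{aligned}
w_t&=t\int_t^\infty\mu_u\,u^{-2}\,du,& q(s,r)&=r^{-1/2}+s^{-1/2}&&\text{if }\alpha=0,\\
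w_t(dy)&=\sqrt t\,(t+|y-x|^2)^{-(d+1)/2}\,dy,& q(s,r)&=r^{-1/2}&&\text{if }\alpha>0.
\end{aligned}
$$
For a bounded measurable random function $\phi(\omega,y)$, put $|\phi|_{0,t}^2=E\,w_t(|\phi|^2)$. For a random signed measure $\nu$, put $\|\nu\|_{0,t}^2=E\,w_t(|d\nu/dw_t|^2)$. If $\alpha>0$, also put
$$
\begin{aligned}
|\phi|_{\alpha,t}&=|\phi|_{0,t}+\sup_{0<|z|\le\sqrt t}|z|^{-\alpha}|\Delta_z\phi|_{0,t},\\
\|\nu\|_{\alpha,t}&=\|\nu\|_{0,t}+\sup_{0<|z|\le\sqrt t}(\sqrt t/|z|)^{\alpha}\|\Delta_z\nu\|_{0,t},\\
\|\nu\|_{-\alpha,t}&=\sup\{E\nu(\phi):|\phi|_{\alpha,t}\le1\}.
\end{aligned}
$$
Thus $\|\nu\|_{-\alpha,t}\le\|\nu\|_{0,t}\le\|\nu\|_{\alpha,t}$.

Call a norm *Hilbertian* if it has the form $(E\|\nu\|_H^2)^{1/2}$ for a Hilbert space $H$. The Itô isometry holds in such norms. Applying it to each $\Delta_z\nu$ gives the corresponding upper bound in $\|\cdot\|_{\alpha,t}$.

**Lemma 2.1.** *Let $\beta,\beta'\in\{0,\alpha\}$, $s,r>0$, $t=s+r\le10T$ and $q=q(s,r)$.*

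(i) *We have $\mu_t\le Cw_t$, and the norms at comparable times are equivalent. Let $f$ be a random function that is bounded by $C$ and, if $\alpha>0$, is $\alpha$-Hölder with constant $C$. Then multiplication by $f$ is bounded in each norm, and $|E\nu(f)|\le C\|\nu\|_{-\alpha,t}$.*

(ii) *We have*
$$
\|\nu P_r\|_{0,t}\le Cr^{-\beta/2}\|\nu\|_{-\beta,s},\qquad \|\nu P_r\|_{\beta,t}\le C(t/r)^{\beta/2}\|\nu\|_{0,s},
$$
$$
\|\nu\nabla P_r\|_{-\beta,t}\le Cq\|\nu\|_{-\beta,s}.
$$

(iii) *Let $A_r$ be $rLP_r$ or $rq^{-1}\nabla LP_r$. If $\beta\beta'=0$, it may also be $q^{-1}\nabla P_r$. Then*
$$
\|\nu A_r\|_{-\beta,t}\le Cr^{\beta/2}(r/t)^{\beta'/2}\|\nu\|_{\beta',s}.
$$

(iv) *For $0<v\le4t'$ there is a Hilbertian norm $\|\cdot\|_{-\beta,t',v}\ge C^{-1}\|\cdot\|_{-\beta,t'}$ that may replace the left-hand norm in (iii) whenever $v\le r\le2v$ and $t$ is comparable to $t'$.*

(v) *If $\alpha>0$ and $s\in I_k$, then $\zeta^0_s=(\mu_s-\mu_{t_k})g-\kappa_s\mu_s$ satisfies $\|\zeta_s^0\|_{-\alpha,s}\le Ch(s\vee h)^{\alpha-1}$.*

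**Proof.** This is proved in Section 6. ⋄

Since $\partial_u\mu_u=\mu_{u/2}LP_{u/2}$, part (iii) gives
$$
\|\mu_t-\mu_r\|_{-\beta,t}\le Cht^{\beta/2-1}\qquad(h\le r\le t\le r+2h).\tag{2.3}
$$
In particular $|\kappa_s|\le Chs^{\alpha/2-1}$ for $s\ge h$.

We also use three elementary bounds, in which $v$ runs over integer powers of $2$ and $h\le t\le T$:
$$
\sum_{v\le4T}(h\wedge v)v^{\beta-1/2}\le C\varepsilon_\beta,\qquad ht^{\beta-1/2}\le C\varepsilon_\beta,\qquad h^2\int_h^Ts^{2\beta-2}ds\le C\varepsilon_\beta^2.\tag{2.4}
$$

### 2.3. Regularity of the controlled filter

**Lemma 2.2.** *For $0<t\le T$, $\|\rho_t-\mu_t\|_{0,t}\le C\sqrt t$ and $\|\rho_t\|_{\alpha,t}\le C$.*

**Proof.** The density of $\rho_t$ with respect to $\mu_t$ is $E'[Z_t\mid X_t=\cdot\,]$. The first bound follows from $EE'(Z_t-1)^2\le Ct$ and $\mu_t\le Cw_t$. Hence $\|\rho_t\|_{0,t}\le C$.

For $\alpha>0$, apply Lemma 2.1(ii) to (2.2), writing $\mu_t=\mu_{t/2}P_{t/2}$ and $\nabla P_r=\nabla P_{r/2}P_{r/2}$:
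$$
\|\rho_t\|_{\alpha,t}\le C+C\int_0^tr^{-1/2}(t/r)^{\alpha/2}dr+C\Big(\int_0^t(t/r)^\alpha dr\Big)^{1/2}\le C.\qquad\diamond
$$

The next lemma bounds the effect of shifting time in (2.2). It is the source of the three regimes in $\varepsilon_\alpha$.

**Lemma 2.3.** *Let $\beta\in\{0,\alpha\}$ and $h\le t\le T$, and let $\delta:[0,t]\to[0,3h]$ be Borel. Put $D_s=P_{t-s+\delta(s)}-P_{t-s}$. Let $S$ be the set of points of $[0,t]$ within $3h$ of an endpoint. Then, in the norm $\|\cdot\|_{-\beta,t}$,*
$$
\Big\|\int_0^t\rho_sg_sD_s\,dY_s\Big\|+\int_0^t\|\rho_sb_s\nabla D_s\|\,ds+\int_S\|\rho_sb_s\nabla P_{t-s}\|\,ds\le C\varepsilon_\beta t^{-\beta/2}.
$$

**Proof.** We use Lemma 2.2 and the inequality
$$
\int_{t-l}^tq(s,r)\,ds\le Clr^{-1/2}\qquad(l\le t,\ r\le4t).\tag{2.5}
$$
Write $D_s=\sum_vD_s^v$ over dyadic $v\le4t$, where $D_s^v$ is the integral of $LP_r$ over
$$
r\in[t-s,\,t-s+\delta(s)]\cap[v,2v).
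$$
This set has length at most $3(h\wedge v)$ and is empty unless $t-s\le2v$. On it, $s+r\in[t,4t]$.

By Lemma 2.1(iii)–(iv) with $\beta'=\beta$, and the Itô isometry in $\|\cdot\|_{-\beta,t,v}$, the contribution of $D^v$ to the first term is at most
$$
C\sqrt v\,(h\wedge v)\,v^{\beta-1}t^{-\beta/2}.
$$
By Lemma 2.1(iii) and (2.5), its contribution to the second term has the same bound. Sum over $v$ using (2.4).

For the third term with $s\ge t-3h$, write $\nabla P_{t-s}=\nabla P_t-\int_{t-s}^t\nabla LP_r\,dr$. By Lemma 2.1(iii), (2.5) and Fubini's theorem, these times contribute at most
$$
Cht^{(\beta-1)/2}+Ct^{-\beta/2}\int_0^t(h\wedge r)r^{\beta-3/2}dr\le C\varepsilon_\beta t^{-\beta/2}.
$$
On the rest of $S$ we have $s\le3h$ and $t-s\ge t/2$, so the integrand is at most $Cq(s,t)t^{\beta/2}$. Its integral is at most $Cht^{(\beta-1)/2}$ if $\alpha>0$, and at most $C\sqrt h$ if $\alpha=0$. ⋄

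For $t_k\le s\le t_{k+1}$, define the random functions of the state
$$
\Lambda_k(s)=\exp\big(g\cdot(Y_s-Y_{t_k})-\tfrac12|g|^2(s-t_k)\big),\qquad\Lambda_k=\Lambda_k(t_{k+1}).
$$
They are independent of $\mathcal F_{t_k}$ and solve $d\Lambda_k(s)=\Lambda_k(s)g\,dY_s$. Gronwall's inequality gives
$$
E|\Lambda_k(s)(y)-1|^2\le Ch,\qquad E|\Lambda_k(y)-\Lambda_k(y')|^2\le Ch|g(y)-g(y')|^2.\tag{2.6}
$$

**Lemma 2.4.**

(i) *For $\beta\in\{0,\alpha\}$ and $h\le r\le t\le(r+2h)\wedge T$,*
$$
\rho_t-\rho_r=\mu_t-\mu_r+\int_r^t\rho_sg_s\,dY_s+R_{r,t},\qquad\|R_{r,t}\|_{-\beta,t}\le C\varepsilon_\beta t^{-\beta/2}.
$$

(ii) *Put $\zeta_s=\rho_sg_s$ on $I_0$, and $\zeta_s=\rho_sg_s-\rho_{t_k}\Lambda_k(s)g$ on $I_k$ for $k\ge1$. Then, for $0<t\le T$,*
$$
\int_0^t(t-s)^{-\alpha}\|\zeta_s\|_{-\alpha,s}^2\,ds\le C\varepsilon_\alpha^2t^{-\alpha}.
$$

**Proof.** (i) Subtract (2.2) at time $r$ from (2.2) at time $t$. Lemma 2.3 at time $r$, with $\delta=t-r$, bounds the integrals over $[0,r]$. Lemma 2.3 at time $t$ bounds the drift integral over $[r,t]$. What remains is $\int_r^t\rho_sg_s(P_{t-s}-I)\,dY_s$.

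For $\beta=0$, its norm is at most $C\sqrt h$. For $\beta=\alpha>0$, split $P_{t-s}-I=\int_0^{t-s}LP_u\,du$ dyadically as before. This is legitimate because $P_u\to I$ strongly on $L^2(w_t)$: the operators are uniformly bounded and converge on $C_c$. The piece at scale $v\le2h$ contributes at most $C\sqrt h\,v^\alpha t^{-\alpha/2}$. The sum is at most $Ch^{1/2+\alpha}t^{-\alpha/2}$, which suffices.

(ii) Write $\bar s=s\vee h$. Part (i) with $\beta=0$, together with (2.3), (2.6) and Lemma 2.2, gives
$$
\|\zeta_s\|_{0,s}\le C(\sqrt h+h/\bar s).\tag{2.7}
$$
This settles the case $\alpha=0$.

Let $\alpha>0$. On $I_0$ we have $\zeta_s=\zeta_s^0+(\rho_s-\mu_s)g_s$. On $I_k$ with $k\ge1$, part (i) and the equation for $\Lambda_k(s)$ give
$$
\zeta_s=\zeta_s^0-\kappa_s(\rho_s-\mu_s)+R_{t_k,s}\,g+\Big(\int_{t_k}^s\zeta_u\,dY_u\Big)g.
$$
Bound these four terms by Lemma 2.1(v), Lemma 2.2, part (i) and (2.7), respectively. In both cases,
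$$
\|\zeta_s\|_{-\alpha,s}\le Cf(s),\qquad f(s)=h\bar s^{\,\alpha-1}+\varepsilon_\alpha\bar s^{-\alpha/2}+h^{3/2}\bar s^{-1}.
$$
The function $f$ is nonincreasing, and $\int_0^Tf^2\le C\varepsilon_\alpha^2$ by (2.4). Since $(t-s)^{-\alpha}$ increases in $s$, Chebyshev's integral inequality gives
$$
\int_0^t(t-s)^{-\alpha}f(s)^2ds\le\frac{t^{-\alpha}}{1-\alpha}\int_0^tf(s)^2ds.\qquad\diamond
$$

### 2.4. A discrete cost functional

Fix a lag $\iota\in\{0,2\}$. For $3\le k<n$, let $\hat b_k$ and $\hat c_k$ be the averages of $b_s$ and $c_s$ over $s\in I_{k-\iota}$. Define signed measures $\pi_1,\dots,\pi_n$ recursively by
$$
\pi_l=\mu_{t_l}+\sum_{k=1}^{l-1}\pi_k(\Lambda_k-1)P_{t_l-t_k}+h\sum_{k=3}^{l-1}\pi_k\hat b_k\nabla P_{t_l-t_{k-2}},\tag{2.8}
$$
and put
$$
J_h^\iota(Y,m)=E\Big[h\sum_{k=3}^{n-1}\pi_k(\hat c_k)+\pi_n(\Psi)\Big].\tag{2.9}
$$

**Theorem 2.5.** *Suppose either that $\iota=2$, or that $\iota=0$ and $m$ is constant and $\mathcal F_{t_k}$-measurable on each $I_k$. Then*
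$$
|J(Y,m)-J_h^\iota(Y,m)|\le C\varepsilon_\alpha(h).
$$

**Proof. Step 1: consistency.** Fix $t=t_l$. Write $\approx$ for equality up to an error of size $C\varepsilon_\alpha t^{-\alpha/2}$ in $\|\cdot\|_{-\alpha,t}$.

In the stochastic integral of (2.2), Lemma 2.3 lets us replace $P_{t-s}$ by $P_{t-t_k}$ on $I_k$. The Itô isometry in $\|\cdot\|_{0,t}$, with Lemmas 2.1(ii) and 2.4(ii), gives $\sum_{k<l}\int_{I_k}\zeta_sP_{t-t_k}dY_s\approx0$. Since $\int_{I_k}\Lambda_k(s)g\,dY_s=\Lambda_k-1$, we get
$$
\int_0^t\rho_sg_sP_{t-s}\,dY_s\approx\sum_{k=1}^{l-1}\rho_{t_k}(\Lambda_k-1)P_{t-t_k}.
$$

For the drift, Lemma 2.3 gives
$$
\int_0^t\rho_sb_s\nabla P_{t-s}\,ds\approx\sum_{k=3}^{l-1}\int_{I_{k-\iota}}\rho_sb_s\nabla P_{t-t_{k-2}}\,ds.
$$
Indeed, the omitted times belong to $S$, and the shifts $s-t_{k-2}$ lie in $[0,3h]$.

Now replace $\rho_s$ by $\rho_{t_k}$, using Lemma 2.4(i). By (2.3) and Lemma 2.1(ii), the terms involving $\mu$ and $R$ contribute at most
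$$
C\int_h^tq(s,t-s)\big(hs^{\alpha/2-1}+\varepsilon_\alpha s^{-\alpha/2}\big)ds.
$$
This is at most $C(ht^{(\alpha-1)/2}+\varepsilon_\alpha)$ if $\alpha>0$, and at most $C\sqrt h$ if $\alpha=0$. Both are admissible errors by (2.4).

The remaining error is $\sum_k\xi_k\nabla P_{t-t_{k-2}}$, where
$$
\xi_k=\int_{I_{k-\iota}}\Big(\int_{t_k}^s\rho_ug_u\,dY_u\Big)b_s\,ds
$$
and $\int_{t_k}^s$ means $-\int_s^{t_k}$ when $s<t_k$. For either lag, $b_s$ is $\mathcal F_{s\wedge t_k}$-measurable. Thus $E[\xi_k\mid\mathcal F_{t_{k-\iota}}]=0$, and $\xi_k$ is measurable at most two steps later. Terms whose indices have the same parity are therefore orthogonal.

Lemma 2.2 gives $\|\xi_k\|_{\alpha,t_k}\le Ch^{3/2}$. By Lemma 2.1(iii), the square of the $\|\cdot\|_{0,t}$ norm of this error is at most
$$
Ch^3\sum_{k=3}^{l-1}q(t_k,t-t_k)^2\Big(\frac{t-t_k}t\Big)^\alpha .
$$
This is at most $Ch^2$ if $\alpha>0$, and at most $Ch^2\log n$ if $\alpha=0$. Hence the measures $\rho_{t_l}$ satisfy (2.8) with $\approx$ in place of equality.

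**Step 2: stability.** If $\nu$ is $\mathcal F_{t_k}$-measurable, then
$$
\|\nu(\Lambda_k-1)\|_{-\alpha,t_k}\le C\sqrt h\,\|\nu\|_{-\alpha,t_k}.
$$
Indeed, $E\nu((\Lambda_k-1)\phi)=E\nu(\psi)$ with $\psi=E[(\Lambda_k-1)\phi\mid\mathcal F_{t_k}]$. The conditional Cauchy–Schwarz inequality and (2.6) give $|\psi|_{\alpha,t_k}\le C\sqrt h\,|\phi|_{\alpha,t_k}$.

Put $e_l=\|\rho_{t_l}-\pi_l\|_{-\alpha,t_l}$, which is finite by induction. Subtract (2.8) from the relation in Step 1. The terms containing $\Lambda_k-1$ are orthogonal in $\|\cdot\|_{0,t_l}$. Lemma 2.1(ii) and the Cauchy–Schwarz inequality yield
$$
e_l^2\le C\varepsilon_\alpha^2t_l^{-\alpha}+Ch\sum_{k=1}^{l-1}\big[(t_l-t_k)^{-\alpha}+q(t_k,t_l-t_k)\big]e_k^2.
$$
Let $\Theta=\max_l\exp(-\lambda t_l)\,t_l^\alpha e_l^2$ and $\eta=(1-\alpha)/4$. Using $\exp(-\lambda r)\le(\lambda r)^{-\eta}$ in the sum gives $\Theta\le C\varepsilon_\alpha^2+C\lambda^{-\eta}\Theta$. Taking $\lambda$ large, we conclude that $e_l\le C\varepsilon_\alpha t_l^{-\alpha/2}$.

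**Step 3: the cost.** The intervals $I_{k-\iota}$, $3\le k<n$, omit three cells of the grid. These cost $O(h)$, because $E\rho_s(1)=1$.

For $s\in I_{k-\iota}$, the function $c_s$ is $\mathcal F_{s\wedge t_k}$-measurable. The stochastic integral in Lemma 2.4(i) therefore has mean zero against it, and
$$
|E\rho_s(c_s)-E\pi_k(c_s)|\le C\big(hs^{\alpha/2-1}+\varepsilon_\alpha s^{-\alpha/2}\big).
$$
The integral of the right side over $[h,T]$ is at most $C\varepsilon_\alpha$. The terminal costs differ by at most $Ce_n$. ⋄

## 3. Decentralized Information

Now let $\mathbb U=\mathbb U^1\times\dots\times\mathbb U^N$, $Y=(Y^1,\dots,Y^N)$ and $g=(g^1,\dots,g^N)$. The constant $K$ refers to the stacked vector $g$.

Fix delays $\tau_{ij}\in[0,\infty]$. In an *admissible policy*, $U^i_t$ is a Borel function of $t$ and of the paths $(Y^j_s)_{s\le t-\tau_{ij}}$, $1\le j\le N$. Let $J^*$ be the infimum of the cost over these policies.

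The case of *private measurements* is $\tau_{ii}=0$ and $\tau_{ij}=\infty$ for $i\ne j$. It is the model of [16, Section 4.1], and for $N=1$ it is the usual partially observed problem.

For private measurements we also consider *wide-sense policies* [7, 16]. These are the controls with $m_t=m^1_t\otimes\dots\otimes m_t^N$ for which the pairs $(Y^i,m^i)$ are independent. We view $m^i$ as the measure $m^i_t(du)\,dt$. When the action spaces are compact metric, we give these policies the topology of weak convergence of the laws of $(Y,m^1,\dots,m^N)$.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold, the measurements are private, and each $\mathbb U^i$ is compact metric. Suppose that $b=\sum_ib^i(y,u^i)$ and $c=\sum_ic^i(y,u^i)$, with summands that are bounded, Borel, and continuous in $u^i$. Then:*

(i) *the cost is continuous on the wide-sense policies;*

(ii) *an optimal wide-sense policy exists.*

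**Proof.** (i) Take $\alpha=0$, so that there is no centering. If $(Y,m^1,\dots,m^N)$ converges in its path space, then each $\Lambda_k$ converges uniformly. By additivity, $\hat b_k$ and $\hat c_k$ converge pointwise and boundedly.

By Lemma 2.1(ii) and induction, the density of $\pi_l$ converges in $L^2(w_{t_l})$. So the integrand in (2.9) is continuous. It is bounded by an $h$-dependent multiple of $\exp(K\sum_k|Y_{t_{k+1}}-Y_{t_k}|)$, which is integrable and has the same law under every policy. Hence $J_h^2$ is continuous. By Theorem 2.5, $J$ is the uniform limit of $J_h^2$.

(ii) The laws are tight, since $Y$ has a fixed law and each $m^i$ lies in a compact space. Independence between agents passes to weak limits. So does independence of future increments of $Y$ from the past of $(Y,m^1,\dots,m^N)$, as in [7, Lemma 2.3]. The policy space is therefore compact. ⋄

**Remark 3.1.** Part (i) needs some restriction on how the actions interact. Take $b=0$, $\Psi=0$ and $c=(u^1-u^2)^2$ with $u^i\in\{-1,1\}$. Two agents following the same fast square wave pay $0$, while the product of their weak limits pays $2T$. Thus [16, Theorem 4.1(i)] also needs a restriction when relaxed actions are combined as a product. The results below require no additivity.

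## 4. Near Optimality of Sampled Policies: Rates of Convergence

A *sampled policy* holds $U^i$ constant on $I_k$, at a value that is a Borel function of
$$
\{Y^j_{t_l}:t_l\le t_k-\tau_{ij},\ 1\le j\le N\}.
$$
These are the deterministic policies of the discrete-time team with state $(X_{t_k},Y_{t_k})$. Its transition kernel and stage cost are obtained by running (2.1) for time $h$ under a constant action. A sampled policy has the same cost in both models. Let $J_h^*$ be the infimum of that cost.

### 4.1. Upper bounds

**Theorem 4.1.** *Suppose that (A1), (A2) and (H$_\alpha$) hold for some $\alpha\in[0,1]$. There is a constant $C=C(d,K,T,\alpha)$ such that the following hold for all $h=T/n$, all $N$, all action spaces and all delays.*

(i) *For every admissible policy, some sampled policy has a cost that is larger by at most $C\varepsilon_\alpha(h)$. With private measurements, the same is true for every wide-sense policy.*

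(ii) *We have*
$$
0\le J_h^*-J^*\le C\varepsilon_\alpha(h).
$$
*In particular, an $\eta$-optimal policy of the discrete-time team is $(\eta+C\varepsilon_\alpha(h))$-optimal in continuous time.*

**Proof.** Part (ii) follows from (i), since sampled policies are admissible.

For (i) we may assume $n\ge4$, because costs are bounded. We may assume $\alpha<1$, because bounded Lipschitz functions are $3/4$-Hölder. Centering subtracts a known function from each $Y^j$, and its density factorizes over $j$. It therefore preserves all three classes of policies, and we work in the centered model.

**Step 1: virtual measurements.** Let $Y'$ be a Brownian motion independent of $Y$. For $s\in[t_k,t_{k+1}]$, put
$$
\tilde Y_s=Y_{t_k}+Y'_s-Y'_{t_k}+\frac{s-t_k}h\big(Y_{t_{k+1}}-Y_{t_k}-Y'_{t_{k+1}}+Y'_{t_k}\big).
$$
Under $Q$, $\tilde Y$ is a Brownian motion in its own filtration, and it agrees with $Y$ on the grid. Let $\tilde U$ be the action process obtained by feeding $\tilde Y$ to the given admissible policy. Then $J(\tilde Y,\tilde U)$ is the cost of that policy.

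**Step 2: a common random clock.** Let $\theta_k$ be uniform on $I_{k-2}$, with these variables independent of one another and of $(Y,Y')$. Put $\hat U=\tilde U_{\theta_k}$ on $I_k$ for $k\ge3$, and use a fixed action before $t_3$. All agents use the same $\theta_k$, which preserves their coordination within a cell.

Given $\varpi=(Y',(\theta_k)_k)$, the action $\tilde U^i_{\theta_k}$ uses $Y^j$ only at grid times not exceeding $\theta_k-\tau_{ij}+h\le t_k-\tau_{ij}$. So each value of $\varpi$ defines a sampled policy. In the filtration generated by $Y$ and $\varpi$, the control $(Y,\hat U)$ satisfies the hypothesis of Theorem 2.5 with $\iota=0$.

**Step 3: the discrete costs coincide.** Let $(\pi_k,\hat b_k,\hat c_k)$ correspond to $(Y,\hat U)$ with $\iota=0$. Let $(\tilde\pi_k,\tilde b_k,\tilde c_k)$ correspond to $(\tilde Y,\tilde U)$ with $\iota=2$. The two recursions use the same $\Lambda_k$.

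Conditionally on $\mathcal G=\sigma(\tilde Y)$, the pairs $(\hat b_k,\hat c_k)$ are independent and have means $(\tilde b_k,\tilde c_k)$. Moreover, $\pi_k$ involves only the pairs with index less than $k$. Induction in (2.8) gives $E[\pi_k\mid\mathcal G]=\tilde\pi_k$, and then
$$
J_h^0(Y,\hat U)=J_h^2(\tilde Y,\tilde U).
$$
Applying Theorem 2.5 to both sides gives $|J(Y,\hat U)-J(\tilde Y,\tilde U)|\le C\varepsilon_\alpha$. Since $J(Y,\hat U)$ is the average over $\varpi$ of the costs of sampled policies, one of those policies has the required cost.

**Step 4: wide-sense policies.** For such a policy, $m^i|_{[0,t_{k+1}]}$ is conditionally independent of $Y^i$ given $Y^i_{[0,t_{k+1}]}$. We can therefore generate the pieces $m^i|_{I_k}$ successively from their regular conditional laws. Each piece uses $Y^i_{[0,t_{k+1}]}$, the earlier pieces, and an independent uniform variable.

Do this with $\tilde Y^i$ in place of $Y^i$, independently over $i$. The resulting pair $(\tilde Y,\tilde m)$ has the law of $(Y,m)$, hence the same value of $J_h^2$. On $I_k$, let the agents draw their actions independently from $\tilde m^i_{\theta_k}$. Add all the auxiliary uniform variables to $\varpi$. Steps 2 and 3 now apply with $\mathcal G=\sigma(\tilde Y,\tilde m)$. ⋄

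### 4.2. Lower bounds

Write $\mathcal D_n=J^*_{T/n}-J^*$.

**Theorem 4.2.** *Fix $T>0$. Consider single-agent problems with $d=M=1$, $b=0$, $\sigma=1$, no delay, a compact action space, and bounded continuous data.*

(i) *For each $\alpha\in(0,1]$, some such problem satisfies (H$_\alpha$) and, for some $c_0>0$ and all large $n$,*
$$
\mathcal D_n+\mathcal D_{n+1}\ge c_0\,\varepsilon_\alpha(T/n).
$$
*For $\alpha>1/2$ it can be chosen with smooth data and two actions.*

(ii) *For every positive sequence $\omega_n=o(n^{-1/2})$, some such problem has $\limsup_n\mathcal D_n/\omega_n=\infty$.*

**Proof.** Let $a_j\ge0$ with $\sum_{j\ge1}a_j\le1$. Take $x=0$, $\Psi=0$, $\mathbb U=\{-1,1\}^{\mathbb N}$, and
$$
g(y)=\sum_ja_j\sin(2^jy),\qquad c(y,u)=\sum_ja_ju_j\sin(2^jy).
$$
We work with (2.1) directly, so that $X=W$. Let $(\mathcal Y_t)$ be the completed filtration of $Y$.

**Step 1: a formula for the loss.** Put
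$$
\lambda_j=4^j/2,\qquad \Pi_j(t)=E[\sin(2^jX_t)\mid\mathcal Y_t],\qquad f_j(t)=E|\Pi_j(t)|.
$$
The process $e^{\lambda_jt}\Pi_j(t)$ is a martingale. It is continuous because the law of $Y$ is equivalent to Wiener measure. Hence $e^{\lambda_jt}f_j(t)$ is continuous and nondecreasing, and
$$
df_j=-\lambda_jf_j\,dt+dG_j
$$
with $G_j$ continuous and nondecreasing.

The optimal choice $u_j=-\operatorname{sgn}\Pi_j(t)$ gives $J^*=-\sum_ja_j\int_0^Tf_j$. A sampled policy has expected running cost at least $-\sum_ja_je^{-\lambda_j(t-t_k)}f_j(t_k)$ at time $t\in I_k$. Let $r_n(s)$ be the distance from $s$ to the next grid point. Subtracting the two costs and integrating gives
$$
\mathcal D_n\ge\sum_ja_j\int_0^T\frac{1-e^{-\lambda_jr_n(s)}}{\lambda_j}\,dG_j(s)\ge\frac12\sum_ja_j\int_0^T\big(r_n(s)\wedge\lambda_j^{-1}\big)\,dG_j(s).\tag{4.1}
$$

**Step 2: growth of $G_j$.** Suppose that $a_j2^j\ge R:=10+60/T$. Then $\delta=4^{-j}\le T/6$. For $t\ge T/3$, put $H=\int_{t-\delta}^tg(X_s)\,ds$, so that $|H|\le\delta$.

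For $p,p'>0$ we have
$$
E[\sin(pX_s)\sin(p'X_s)]=\tfrac12\big(e^{-(p-p')^2s/2}-e^{-(p+p')^2s/2}\big)\ge0.
$$
Keeping only the $j$th term of $g$ therefore gives
$$
E[\sin(2^jX_t)H]\ge\tfrac12e^{-1/2}(1-e^{-2})\,a_j\delta.
$$
Let $\Phi$ be the standard normal distribution function. Then $E[\operatorname{sgn}(Y_t-Y_{t-\delta})\mid X]=2\Phi(H/\sqrt\delta)-1$, and $|2\Phi(z)-1-\sqrt{2/\pi}\,z|\le|z|^3$. It follows that
$$
f_j(t)\ge E[\sin(2^jX_t)\operatorname{sgn}(Y_t-Y_{t-\delta})]\ge\tfrac15a_j2^{-j}-8^{-j}.
$$
Consequently,
$$
G_j(2T/3)-G_j(T/3)\ge\lambda_j\int_{T/3}^{2T/3}f_j\,dt-1\ge\frac T{60}\,a_j2^j.\tag{4.2}
$$

**Step 3: consecutive grids.** For $s\in[T/3,2T/3]$, the fractional parts of $ns/T$ and $(n+1)s/T$ cannot both exceed $2/3$. Thus $r_n(s)\vee r_{n+1}(s)\ge h/6$, where $h=T/n$. By (4.1) and (4.2),
$$
\mathcal D_n+\mathcal D_{n+1}\ge\frac T{720}\sum_{j:\,a_j2^j\ge R}a_j^2\,2^j\,(h\wedge4^{-j}).\tag{4.3}
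$$

**Step 4: choice of amplitudes.** For $0<\alpha\le1/2$, take $a_j=(2^\alpha-1)2^{-j\alpha}$. Condition (H$_\alpha$) holds because $\sum_j2^{-j\alpha}(2\wedge2^j|z|)\le C|z|^\alpha$.

- If $\alpha<1/2$, one index with $4^{-j}$ comparable to $h$ contributes order $h^{1/2+\alpha}$ to (4.3).
- If $\alpha=1/2$, every sufficiently large $j$ with $4^{-j}\ge h$ contributes order $h$. This gives $h\log(1/h)$.
- If $\alpha>1/2$, take instead a single nonzero amplitude $a_j=1$ with $2^j\ge R$. Only $u_j$ matters, and (4.3) gives order $h$.

For (ii), take $a_{j_l}=2^{-l}$ along an increasing sequence $(j_l)$, and set all other amplitudes to zero. At $n=4^{j_l}$, once $2^{j_l-l}\ge R$, the right side of (4.3) is at least a constant times $4^{-l}n^{-1/2}$. Choose $j_l$ so large that this exceeds $l(\omega_n+\omega_{n+1})$. ⋄

**Remark 4.1.** Measurement noise is essential for the case $\alpha=0$ of Theorem 4.1. Suppose that the agent in this example observes $X$ itself. Then $\int_0^Tf_j\ge T/2-4^{-j-1}$, while a sampled policy gains at most $a_jn/\lambda_j$ from coordinate $j$. Hence
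$$
\mathcal D_n\ge\frac T4\sum_{j:\,4^j\ge9n/T}a_j,
$$
which can tend to zero arbitrarily slowly. So bounded continuous data give no rate in the fully observed model, or in the local state model of [16, Section 4.2], which contains it.

## 5. Conclusion

For nondegenerate diffusions with controlled drift, bounded data and control-free noisy sensors, the worst-case loss from sampling has order $\varepsilon_\alpha(h)$. Decentralization and delayed sharing do not change this order. Measurable data suffice for order $1/2$. With a Lipschitz diffusion coefficient, first order holds throughout a Hölder class exactly when its exponent exceeds $1/2$. Control-dependent sensors and diffusion coefficients are not covered.

## 6. Appendix

**Proof of Lemma 2.1.** Steps 1 and 2 treat $\alpha=0$, and Steps 3 to 7 treat $\alpha>0$.

**Step 1: pointwise bounds.** Let $\mathcal C_R(r,y)=(r-R^2,r]\times B_R(y)$. We use two results of Krylov and Safonov [13] for classical solutions of $\partial_ru=Lu$. Their constants $C$ and $\vartheta>0$ depend only on $d$ and $K$.

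- A bounded solution on $\mathcal C_R$ satisfies $\operatorname{osc}_{\mathcal C_{\eta R}}u\le C\eta^\vartheta\sup_{\mathcal C_R}|u|$ for $0<\eta<1$.
- A nonnegative solution on $(0,\infty)\times\mathbb R^d$ satisfies $\sup_{\mathcal C}u\le Cu(r',y)$ for $2r\le r'\le4r$, where $\mathcal C=\mathcal C_{\sqrt{r/2}}(r,y)$.

For bounded Borel $\phi$, both $u=P_r\phi$ and $\dot u=\partial_ru$ are classical solutions. This follows from interior Schauder theory, since $a$ is locally Lipschitz and independent of time. We exploit this translation invariance in the spirit of [4, Section 5.3].

For $z\in\mathcal C$, let $\varrho(z)$ be the largest $R$ with $\mathcal C_R(z)\subset\mathcal C$. Put $\Theta=\sup_{\mathcal C}\varrho^2|\dot u|<\infty$. With $R=\varrho(z)/2$, we have $|\dot u|\le\Theta R^{-2}$ on $\mathcal C_R(z)$. Comparing $\dot u(z)$ with its average over the preceding time interval of length $\eta^2R^2$ gives
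$$
|\dot u(z)|\le C\eta^\vartheta\Theta R^{-2}+2(\eta R)^{-2}\sup_{\mathcal C}|u|.
$$
For small $\eta$ this implies $\Theta\le C\sup_{\mathcal C}|u|$. The Harnack inequality now yields
$$
|LP_r\phi|\le Cr^{-1}P_{2r}|\phi|,\qquad\mu_r\le C\mu_{r'}\quad(2r\le r'\le4r).\tag{6.1}
$$

**Step 2: the weights for $\alpha=0$.** Each $w_t=\int_1^\infty\mu_{ut}u^{-2}du$ is a probability measure. By (6.1), $\mu_t\le Cw_t$ and $w_t\le Cw_{2t}$. By definition, $w_{t'}\le(t'/t)w_t$ for $t'\ge t$. This proves (i).

Split $w_sP_r=s\int_s^\infty\mu_{u+r}u^{-2}du$ at $u=t$. For $u\le t$, use $\mu_{u+r}\le Cw_t$. For $u\ge t$, use $u^{-2}\le4(u+r)^{-2}$. We obtain $w_sP_r\le Cw_t$. Jensen's inequality and (6.1) then give
$$
|P_r\phi|_{0,s}+r|LP_r\phi|_{0,s}\le C|\phi|_{0,t}.
$$
For $\psi=P_r\phi$, Itô's formula for $\psi^2(X)$, with localization, gives
$$
\int_s^v\mu_u(|\sigma^{\mathsf T}\nabla\psi|^2)\,du\le\mu_v(\psi^2)+2\int_s^v\mu_u(|\psi L\psi|)\,du.
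$$
Integrate against $2sv^{-3}dv$ over $v>s$:
$$
w_s(|\sigma^{\mathsf T}\nabla\psi|^2)\le\frac2s\,w_s(\psi^2)+2w_s(|\psi L\psi|).
$$
Thus $|\nabla P_r\phi|_{0,s}\le Cq|\phi|_{0,t}$. Since $\nabla LP_r=\nabla P_{r/2}LP_{r/2}$, duality gives (ii)–(iv), with the Hilbertian norm $\|\cdot\|_{0,t'}$ in (iv).

**Step 3: the weights for $\alpha>0$.** Assume $x=0$. Write $\Gamma_r(z)=r^{-d/2}e^{-\lambda|z|^2/r}$, where $\lambda>0$ may decrease from line to line. Since $a$ is bounded, Lipschitz and uniformly elliptic, the transition density satisfies [8, Chapter 9]
$$
|\nabla_y^jp_r(y,y')|\le Cr^{-j/2}\Gamma_r(y-y'),\qquad j=0,1,2,\quad r\le10T.\tag{6.2}
$$

Up to a constant, $w_t$ is the Poisson kernel at height $\sqrt t$. Hence $\Gamma_r\le Cw_r$ and $w_s*w_r\le Cw_t$, so that
$$
\big|\Gamma_r*|\phi|\big|_{0,s}\le C|\phi|_{0,t}.\tag{6.3}
$$
Translation by $z$ has norm at most $C(1+|z|/\sqrt t)^{(d+1)/2}$ in both $|\cdot|_{0,t}$ and $\|\cdot\|_{0,t}$. Dividing $z$ into steps of length at most $\sqrt t$ gives
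$$
|\Delta_z\phi|_{0,t}\le C|z|^\alpha(1+|z|/\sqrt t)^{d+2}|\phi|_{\alpha,t}\qquad(z\in\mathbb R^d).\tag{6.4}
$$
The same subdivision applies to measures. Together with $\Delta_z(f\phi)=f(\cdot+z)\Delta_z\phi+\phi\,\Delta_zf$, these facts prove (i).

**Step 4: regularity of the test function.** Put $|\phi|_{0,t,v}=|\phi|_{0,t}$ and
$$
|\phi|_{\alpha,t,v}^2=|\phi|_{0,t}^2+v^{-\alpha-d/2}\int e^{-|z|/\sqrt v}\,|\Delta_z\phi|_{0,t}^2\,dz.
$$
By (6.4), $|\phi|_{\beta,t,v}\le C|\phi|_{\beta,t}$ for $v\le4t$. The dual norms $\|\cdot\|_{-\beta,t,v}$ are Hilbertian and are equivalent at comparable values of $t$. They are the norms in (iv).

For $j=1,2$, the kernel $\nabla_y^jp_r(y,\cdot)$ has integral zero. Therefore
$$
\nabla^jP_r\phi(y)=\iint\nabla_y^jp_r(y,y')\,p_r(y,y'')\big(\phi(y')-\phi(y'')\big)\,dy'\,dy''.
$$
By (6.2), its modulus is at most $Cr^{-j/2}\int\Gamma_r(z)(\Gamma_r*|\Delta_z\phi|)(y)\,dz$. Use (6.3), and factor $\nabla^jLP_r=\nabla^jP_{r/2}LP_{r/2}$. For $v\le r\le2v$ we get
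$$
|\nabla^jL^lP_r\phi|_{0,s}\le Cr^{(\beta-j)/2-l}|\phi|_{\beta,t,v}\qquad(j\le2,\ l\le1,\ j+l\ge1).\tag{6.5}
$$
For $\beta=0$ this follows directly from (6.2) and (6.3), and it also holds when $j=l=0$. By duality, (iii) and (iv) hold for $\beta'=0$.

For $|z|\le\sqrt s$ we have $|\Delta_zF|_{0,s}\le C\min(|F|_{0,s},\,|z|\,|\nabla F|_{0,s})$. Hence
$$
|F|_{\alpha,s}\le Cr^{-\alpha/2}\big(|F|_{0,s}+\sqrt r\,|\nabla F|_{0,s}\big).
$$
Take $F=P_r\phi$ and $F=\nabla P_r\phi$, and apply (6.5). This gives the first and third bounds in (ii) for $\beta=\alpha$. For $\beta=0$, all of (ii) follows from (6.5).

**Step 5: regularity of the measure.** We claim that, for bounded Lipschitz $F$,
$$
|E\nu(\partial_iF)|\le C(r/t)^{\alpha/2}\|\nu\|_{\alpha,s}\big(|\nabla F|_{0,s}+r^{-1/2}|F|_{0,s}\big).\tag{6.6}
$$
This is immediate if $r>s$. If $r\le s$, let $\nu'$ be a mollification of $\nu$ at radius $\sqrt r$. Then
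$$
\|\nu-\nu'\|_{0,s}+\sqrt r\,\|\nabla\nu'\|_{0,s}\le C(r/s)^{\alpha/2}\|\nu\|_{\alpha,s},
$$
and integration by parts in $\nu'(\partial_iF)$ proves (6.6).

Apply (6.6) and (6.5) with $F=LP_r\phi$, and with $F=P_r\phi$ when $\beta=0$. This proves (iii) and (iv) with $\beta'=\alpha$ for the two gradient operators. For the remaining operator, write
$$
LP_r\phi=\sum_{i,j}\big[\partial_i(a^{ij}\partial_jP_r\phi)-(\partial_ia^{ij})\,\partial_jP_r\phi\big].
$$
The first term is covered by (6.6). By (6.5), the second contributes the factor $Cr^{(\beta-1)/2}$, which is at most $Cr^{\beta/2-1}(r/t)^{\alpha/2}$.

**Step 6: the second bound in (ii).** Let $\tilde p_r(y,y')$ be the centered Gaussian density with covariance $2ra(y')$, evaluated at $y'-y$. Put
$$
H_r(y,y')=\operatorname{Tr}\big[(a(y)-a(y'))\nabla_y^2\tilde p_r(y,y')\big].
$$
The parametrix identity [8, 11] is
$$
p_r(y,y')=\tilde p_r(y,y')+\int_0^r\!\!\int p_{r-u}(y,y'')H_u(y'',y')\,dy''\,du.
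$$
Since $a$ is Lipschitz, differentiating the explicit kernels gives, almost everywhere,
$$
|\nabla_{y'}\tilde p_u|+|H_u|\le Cu^{-1/2}\Gamma_u,\qquad|\nabla_{y'}H_u|\le Cu^{-1}\Gamma_u.
$$
It follows that, for all $z$,
$$
|H_u(y,y'+z)-H_u(y,y')|\le C|z|^\alpha u^{-(1+\alpha)/2}\big(\Gamma_u(y-y')+\Gamma_u(y-y'-z)\big).
$$
The singularity in $u$ is integrable because $\alpha<1$. Thus, for $|z|\le\sqrt r$,
$$
|p_r(y,y'+z)-p_r(y,y')|\le C(|z|/\sqrt r)^\alpha\,\Gamma_r(y-y').
$$
By (6.3) and duality, $\|\Delta_z(\nu P_r)\|_{0,t}\le C(|z|/\sqrt r)^\alpha\|\nu\|_{0,s}$. For $\sqrt r<|z|\le\sqrt t$, the same bound follows from boundedness of translations. This completes (ii).

**Step 7: proof of (v).** By the definition of $\kappa_s$,
$$
\zeta_s^0(\phi)=(\mu_s-\mu_{t_k})\big(g\,(\phi-\mu_s(\phi))\big).
$$
For $k\ge1$, (6.2) and $\partial_rp=L_yp$ show that $|\mu_s-\mu_{t_k}|$ has density at most $C(h/s)\Gamma_s$. For $k=0$, the atom $\mu_0$ contributes nothing, because $g(0)=0$. Since $|g(y)|\le K|y|^\alpha$, in both cases
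$$
\begin{aligned}
|E\zeta_s^0(\phi)|&\le\frac{Ch}{s\vee h}\,E\iint|y|^\alpha\,\Gamma_s(y)\Gamma_s(y')\,|\phi(y)-\phi(y')|\,dy\,dy'\\
&\le\frac{Ch\,s^{\alpha/2}}{s\vee h}\int\Gamma_s(z)\,|\Delta_z\phi|_{0,s}\,dz
\le\frac{Ch\,s^\alpha}{s\vee h}\,|\phi|_{\alpha,s}.
\end{aligned}
$$
The last inequality uses (6.4). This proves (v). ⋄

Standard facts about stochastic integrals in Hilbert spaces, used throughout, can be found in [6].
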